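# DECOMPOSITION OF LINEAR PROGRAMS BY PRICES OR QUOTAS IS NOT STRONGLY POLYNOMIAL IF FACTORING IS HARD

Claude

*Autonomous unpublished manuscript*

> In the procedure of Dantzig and Wolfe a coordinator announces prices, each part of a linear program replies with its best bill of goods, and the exchange ends after finitely many cycles. We ask whether any coordinator, however designed, can keep the number of cycles polynomial in the number of variables and equations. For coordinators that compute in polynomial time and are told only connecting quantities, costs, and marginal costs, the answer is no, provided that some pseudorandom function has polynomial-size branching programs. This hypothesis holds if factoring Blum integers is hard on average. Under it, for every $\varepsilon>0$ there are programs of binary length $L$, with two bounded parts, one connecting row, and at most $L^\varepsilon$ variables and equations, that require $L^{1-\varepsilon}$ cycles. Bisection uses $O(L)$. The bound holds even if the coordinator may set quotas or convex price schedules, asks polynomially many questions per cycle, and knows every coefficient, lacking only the list of available activities. The hard programs can be generated efficiently at random. Conversely, we show that such average-case hardness implies the existence of one-way functions.

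THE DECOMPOSITION PRINCIPLE¹ solves a linear program without the coordinator's looking inside its parts. Its authors proved the process finite, and they hoped that it would be efficient. The ellipsoid method later supplied a coordinator whose number of cycles is polynomial in the length $L$ of the data.² For a planner who holds the whole program, recent preprints give strongly polynomial algorithms, whose operation counts depend only on the number $n$ of variables and equations.³ It is natural to ask whether a decentralized firm can do as well.

We show that it cannot, under a standard cryptographic hypothesis. The result covers every efficient rule for choosing prices. It also covers allocation by quotas, as in Benders' method,⁴ quadratic penalty methods, and any mixture of these.

The example is a firm with two divisions that trade one good. Each cost curve has corners at geometrically decreasing distances from the optimal quantity. Every corner is displaced slightly, and the displacements look random down to their last digit. An offer therefore locates the optimum only to about the scale of the corner it came from, and the coordinator must descend through the scales a few at a time. The difficulty is to obtain very many such corners, with very long and apparently independent displacements, from a program with few variables.

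The closest earlier upper bounds that are free of $L$ require special parts, such as 0–1 polytopes, or require tracing a part's algorithm symbolically, or depend on a condition number.⁵ The known lower bounds do not settle the question. The classical resisting oracle invents a new corner for each question, and a generic polygon with $T$ corners needs at least $\sqrt{2T}$ inequalities in any formulation.⁶ Explicit small programs with exponentially many corners⁷ defeat only particular rules.

Several of our tools are borrowed. Describing polygons by reflections is due to Ben-Tal and Nemirovski and to Kaibel and Pashkovich.⁸ Hrubeš showed, in other settings, that a small multiple of an easily computed function can be absorbed into a nonnegative representation.⁹ The use of cryptography against learning from examples follows Kearns and Valiant.¹⁰ Splitting residues into digits and drowning an error in larger noise are common devices in homomorphic encryption.

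¹ G. B. Dantzig and P. Wolfe, "Decomposition Principle for Linear Programs," *Opns. Res.* 8, 101 (1960).
² M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988, Theorem 6.4.9.
³ "Strongly Polynomial Linear Programming," preprint, November 24, 2026; "Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations," arXiv:2612.15390. Our proofs do not use these.
⁴ J. F. Benders, *Numer. Math.* 4, 238 (1962).
⁵ A. Frank and É. Tardos, *Combinatorica* 7, 49 (1987); C. H. Norton, S. A. Plotkin, and É. Tardos, *J. Algorithms* 13, 79 (1992); D. Dadush, L. A. Végh, and G. Zambelli, "On Finding Exact Solutions of Linear Programs in the Oracle Model," SODA 2022.
⁶ A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983; S. Fiorini, T. Rothvoß, and H. R. Tiwary, *Discrete Comput. Geom.* 48, 658 (2012).
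⁷ K. G. Murty, *Math. Programming* 19, 213 (1980).
⁸ A. Ben-Tal and A. Nemirovski, *Math. Oper. Res.* 26, 193 (2001); V. Kaibel and K. Pashkovich, "Constructing Extended Formulations from Reflection Relations," IPCO 2011.
⁹ P. Hrubeš, "On ε-Sensitive Monotone Computations," *Comput. Complexity* 29 (2020).
¹⁰ M. Kearns and L. Valiant, *J. ACM* 41, 67 (1994).

## THE GENERAL RESULT

CONSIDER the problem of minimizing $c_1X+c_2Y$ subject to the connecting rows

$$\bar A_1X+\bar A_2Y=\bar b \tag{1}$$

and the two parts

$$A_1X=b_1\quad(X\ge0),\qquad A_2Y=b_2\quad(Y\ge0). \tag{2}$$

The data are rational, and both parts are nonempty and bounded. A *bill* of the first part is a vector $(\bar A_1X,c_1X)$ with $X$ feasible for that part, and similarly for the second.

Until the last section (1) is a single row with $\bar b=0$. It says that the quantity $x=\bar A_1X$ delivered by one part equals the quantity $-\bar A_2Y$ received by the other. Label the parts $e=+1,-1$, and let $f_e(x)$ be the least cost at which part $e$ can handle the quantity $x$. This is a convex piecewise linear function on an interval, taken to be $+\infty$ elsewhere.

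*Assumption I (the questions):* The coordinator is told the end points of both cost curves. A question to part $e$ is a convex piecewise linear or quadratic function $\psi$ on a closed interval, given explicitly by rational data. The part reports the interval of minimizers of $f_e+\psi$, together with the values and one-sided slopes of $f_e$ at its ends, or it reports that the two domains are disjoint. A *cycle* is a list of questions asked together.

Thus a linear $\psi$ is a price, and a $\psi$ defined at one point is a quota. It matters that the internal levels $X,Y$ are not reported. If they were, the coordinator could use all nonnegative points in the affine hulls of the plans received, and every unsuccessful cycle would raise the dimension of a hull.¹¹

*Assumption II (the coordinator):* The coordinator may use random choices, and its number of bit operations is polynomial in $L$.

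A strongly polynomial coordinator, in the usual sense, uses $n^{O(1)}$ questions and arithmetic operations on numbers of length $L^{O(1)}$. It therefore satisfies Assumption II. Unit-cost arithmetic on numbers of unrestricted length is not covered.

Let $\kappa$ be a large integer parameter. Let $N=2^\nu$ be a polynomial-time computable function of $\kappa$ with $\kappa\le N\le2^{\sqrt\kappa}$. An algorithm is *efficient* if it runs in randomized time $N^{O(1)}$. A quantity is *negligible* if it is eventually below every power of $1/\kappa$. Two random objects are *indistinguishable* if every efficient test accepts them with probabilities whose difference is negligible.

*Assumption III (pseudorandomness):* In time $\kappa^{O(1)}$ one can construct a branching program for a bit $F(k,\xi)$, where $\xi\in\{0,1\}^\kappa$, and draw a random key $k$, such that $F(k,\cdot)$ is indistinguishable from a uniformly random function by tests that may evaluate it at chosen points.

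A branching program is an acyclic graph in which each nonterminal node reads one input bit to choose its successor. When $N$ is polynomial in $\kappa$, Assumption III is ordinary pseudorandomness. Naor and Reingold construct pseudorandom functions with constant-depth threshold circuits, after preprocessing of the key, from either the average-case hardness of factoring Blum integers or the decisional Diffie–Hellman assumption. Such circuits have polynomial-size branching programs.¹² If the program depends on the key, take its description as the key and let $F$ be a universal program.

THEOREM 1: *Under Assumptions I–III there is a constant $c$, depending only on $F$, with the following property. For each large $\kappa$ one can construct in time $N^{O(1)}$ a program (1), (2) with one connecting row, $n\le\kappa^c$, and coefficients of $O(N)$ binary digits. One can also efficiently draw a set of its columns to be struck out, leaving both parts nonempty and bounded and the optimal value equally likely to be $0$ or $-2\cdot16^{-N}$.*

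*Let a coordinator know all the coefficients but not the struck set, and let it use at most $T$ cycles, where $T=T(\kappa)$ is polynomial-time computable.*

(a) *If $T\nu^2<N$, it names the optimal value with probability at most $\frac12$ plus a negligible amount.*

(b) *If $(T+1)\nu^2<N$, it has negligible probability of naming a quantity whose total cost exceeds the optimum by less than $16^{-(T+1)\nu^2}$.*

The proof occupies the next section.

COROLLARY: *Suppose that Assumption III holds for polynomial-time tests. Then no coordinator obeying Assumption I is strongly polynomial. For each $\varepsilon>0$ there is a family with $n\le L^\varepsilon$ on which every coordinator obeying Assumptions I and II needs $L^{1-\varepsilon}$ cycles to find the optimal value with probability $\frac23$. If $F$ withstands tests of time $2^{\kappa^\gamma}$ for some $\gamma>0$, there is a family on which such coordinators need $2^{n^{\Omega(1)}}$ cycles.*

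*Proof.* The programs constructed below have $N\le L=O(\kappa^{2c}N)$. For the first two assertions take $N$ within a factor 2 of $\kappa^a$, with $a$ a large constant. For the last take $\nu=\lfloor\kappa^{\gamma'}\rfloor$ with $0<\gamma'<\min(\gamma,\frac12)$. ∎

The exponent of $L$ cannot be raised above one. With one connecting row, bisection on the price followed by rational rounding takes $O(L)$ cycles.

¹¹ Compare D. Bienstock and M. Zuckerberg, "Solving LP Relaxations of Large-Scale Precedence Constrained Problems," IPCO 2010.
¹² M. Naor and O. Reingold, *J. ACM* 51, 231 (2004); D. A. Barrington, *J. Comput. System Sci.* 38, 150 (1989).

## A SYSTEM THAT RESISTS DECOMPOSITION

### Long Random Numbers from Short Programs

A *Markov program* of length $d$ reads a list of bits in cyclic order. If $\beta_l$ is the bit read at step $l$, its value is

$$r=u\,M_d(\beta_d)\cdots M_1(\beta_1)\,v. \tag{3}$$

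Here $v$ is a probability vector, each $M_l(0)$ and $M_l(1)$ is nonnegative with unit column sums, and $u$ is a row with entries in $[0,1]$. The order of the matrices is the *width*.

Sums below one, in $v$ or in a column, can be permitted by adding an absorbing state on which $u$ vanishes. Running programs of equal length side by side shows that any combination of them with nonnegative weights of sum at most one is again a Markov program.

LEMMA 1: *Let $\lambda$ be $2N$ or $16N$. Under Assumption III one can construct in time $N^{O(1)}$ integers $R,M$ with*

$$\lambda<M\le4\lambda+1,\qquad \tfrac14<R/2^M\le\tfrac12,$$

*and a Markov program $r(z,\mathbf k)$, where $z\in\{0,1\}^\nu$ and $\mathbf k$ is a list of $\nu+5$ keys, with the following properties. Its width and length are $\kappa^{O(1)}$, the length being the same for both $\lambda$. Its entries have $O(N)$ digits and do not depend on the keys. For independent random keys, the table of its $N$ values is indistinguishable from $N$ independent numbers uniform on $2^{-M}\{0,\dots,R-1\}$.*

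*Proof.* Let $F$ have $W$ nodes, and let $d$ be $W$ times the number of bits in $(z,\mathbf k)$. We use arguments $\xi=(p,l,z)$, where $p,l$ are fixed integers of $O(\nu)$ digits. Each $F(k_i;p,l,z)$ is a Markov program of width $W$ and length $d$ with 0–1 entries: a node waits until the bit it needs is read.

Put

$$w=2\kappa W,\qquad K=16(d+1),\qquad \Lambda=8(d+1)\lceil\log_2(2wK)\rceil+4\kappa .$$

Let $\lambda_i=\lambda/2^i$, and let $h$ be the first index with $\lambda_h<\Lambda$. For $i<h$, let $Q_i$ be the least product $2\cdot3\cdot5\cdots$ of initial primes that is at least $2^{\lambda_i}$. A prime exceeds the product of its predecessors by at most one, so $Q_i\le2^{2\lambda_i}$. Let $Q_h=2^{\lambda_h}$.

*Many residues at once.* Fix $i<h$. For each prime $p$ dividing $Q_i$, the integer

$$\varphi_p(z)=\sum_{l=0}^{2\kappa-1}2^lF(k_i;p,l,z) \tag{4}$$

is a product of the shape (3), with integer entries and width $w$. Combine these products entry by entry by the Chinese remainder theorem. The result is one product over $\mathbb Z/Q_i$, still of width $w$, that is congruent to $\varphi_p$ modulo every $p$.

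We lift it to the integers with little overflow. Let $H=2^{\lceil2\lambda_i/K\rceil}$, so that $H^K\ge Q_i$. Define the additive map

$$\Phi:\mathbb Z^{wK}\to(\mathbb Z/Q_i)^w,\qquad \Phi(\mathbf e_{a,j})=H^j\mathbf e_a\quad(1\le a\le w,\ 0\le j<K).$$

By expansion in base $H$, every vector has a preimage with entries in $\{0,\dots,H-1\}$. Choose such a preimage for the starting vector. For each matrix $M_l(\beta)$, choose column by column a matrix $\tilde M$ with such entries and $\Phi\tilde M=M_l(\beta)\Phi$. Represent the final row $u\Phi$ by integers in $[0,Q_i)$.

The lifted product $G_i(z)$ is a nonnegative integer congruent to $\varphi_p(z)$ modulo every $p$. Its starting vector and all its columns have sums at most $C_i=wKH$, and

$$C_i^{\,d+1}\le(2wK)^{d+1}2^{\lambda_i/8}\le2^{\lambda_i/4}. \tag{5}$$

Thus $G_i/(Q_iC_i^{\,d+1})$ is a Markov program, and the overflow $\lfloor G_i/Q_i\rfloor$ is at most $2^{\lambda_i/4}$.

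*Covering each overflow by the next number.* Define

$$Z_h=\sum_{l<\lambda_h}2^lF(k_h;0,l,z),\qquad Z_i=G_i+Q_iZ_{i+1},\qquad R_i=Q_i\cdots Q_h. \tag{6}$$

Let $R=R_0$, so that $2^\lambda\le R\le2^{4\lambda}$. Let $M$ be least with $2^M\ge2R$, and put $r=Z_0/2^M$.

Expanding (6) writes $Z_0$ as a nonnegative combination of at most $h+\Lambda$ Markov programs. By (5) and $Q_{i+1}\ge2^{\lambda_i/2}$, its weights total at most

$$R+\sum_{i<h}Q_0\cdots Q_i\,2^{\lambda_i/4}\le R\Big(1+\sum_{i<h}2^{-\lambda_i/4}\Big)\le2R.$$

Hence $r$ is a Markov program of the stated size.

It remains to replace the table of $Z_i$ by independent uniform integers in $[0,R_i)$, successively for $i=h,\dots,0$. For $i=h$ this is Assumption III. Suppose that $Z_{i+1}$ has been replaced by a uniform table $U$. Then

$$Z_i=(G_i\bmod Q_i)+Q_i\big(\lfloor G_i/Q_i\rfloor+U\big).$$

For each fixed key, deleting the overflow changes the distribution of this table by at most $N2^{\lambda_i/4}/R_{i+1}\le N2^{-\kappa}$ in total variation.

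After this deletion, $k_i$ enters only through the residues (4), which can be computed by evaluating $F(k_i,\cdot)$. We may therefore replace that function by a random one. The residues become independent. Each is within $2^{-\kappa}$ of uniform, because $p\le\lambda^2\le2^\kappa$. So the table of $Z_i$ is negligibly far from uniform.

In each replacement the test draws the keys of lower index itself. There are $O(\nu)$ replacements, so a test for the whole change yields one for $F$, by choosing a replacement at random, with its advantage divided by $O(\nu)$ up to negligible terms. ∎

### Polygons with Few Constraints

Call a linear system in nonnegative variables *admissible* if it has $\kappa^{O(1)}$ variables and constraints, its coefficients have $O(N)$ digits and can be computed in time $N^{O(1)}$, and secret bits affect it only by striking out columns. Inequalities are converted to equations by slacks. We now omit the keys from the notation $r(z,\mathbf k)$.

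For a Markov program $r$, the *flow* with mass $t\ge0$ and marginals $t_1,\dots,t_\nu$ is the system

$$\mu_0=tv,\qquad \mu_{l-1}=\mu_l^0+\mu_l^1,\qquad \mu_l=M_l(0)\mu_l^0+M_l(1)\mu_l^1,\qquad \mu_l^0,\mu_l^1\ge0. \tag{7}$$

If step $l$ reads $z_i$, the entries of $\mu_l^1$ must sum to $t_i$. If it reads a key bit of value $\beta$, the variables $\mu_l^{1-\beta}$ are struck out. The *output* is $u\mu_d$. For the programs of Lemma 1 this system is admissible.

LEMMA 2: *For every $g\in\{0,1\}^\nu$, every solution of the flow satisfies*

$$|u\mu_d-t\,r(g)|\le2d\max_i|t_i-g_it|. \tag{8}$$

*A solution exists when $t_i=g_it$ for all $i$.*

*Proof.* The total mass is always $t$. Let $\beta$ be the bit read at step $l$ on input $g$. Then

$$\mu_l=M_l(\beta)\mu_{l-1}+[M_l(1-\beta)-M_l(\beta)]\mu_l^{1-\beta}.$$

The mass of $\mu_l^{1-\beta}$ is either zero or some $|t_i-g_it|$. Stochastic matrices do not increase the $\ell_1$ norm, so summing the errors gives (8). For existence, send all the mass along the correct bit. ∎

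In particular, for fixed $g$ a flow can multiply any nonnegative variable exactly by the secret number $r(g)$. We call this a *multiplier*.

Let $r,r'$ be the programs of Lemma 1 for $\lambda=2N$ and $\lambda=16N$. Put $s_j=4^{-j}$, and let $\delta$ be the largest power of 2 not exceeding $1/(384d)$.

LEMMA 3: *There is a fixed bijection $j\mapsto z(j)$ from $\{0,\dots,N-1\}$ to $\{0,1\}^\nu$ such that, for all keys, the convex hull of the $N$ points*

$$v_j=\Big(s_j\big[1+\delta r(z(j))\big],\ s_j^2\big[1+\delta r'(z(j))\big]\Big) \tag{9}$$

*is the image, under a fixed linear map, of a bounded admissible system.*

*Proof.* The slope between $v_j$ and $v_{j+1}$ is $s_j(\frac{15}{16}+\epsilon_1)/(\frac34+\epsilon_2)$ with $|\epsilon_1|,|\epsilon_2|\le\delta$. Hence

$$|\text{slope}-(s_j+s_{j+1})|\le4\delta s_j. \tag{10}$$

The points therefore form a convex chain. Their hull consists of the points on or above the lines of its $N-1$ edges and on or below the chord from $v_{N-1}$ to $v_0$.

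We build one system for the even $j$ and another for the odd $j$. Each edge then has exactly one end in a given system. Fix the parity $j_0\in\{0,1\}$.

*Folding the undisplaced points.* Write $P(s)=(1/s,1,s)$. For $l=1,\dots,\nu-1$, put

$$m_l=s_{j_0+2^l-1},\qquad D_l(a,x,y)=(y/m_l^2,\ x,\ m_l^2a).$$

Then $D_l^2=I$ and $D_lP(s)=P(m_l^2/s)$.

Let $\Sigma_l=\{s_{j_0+2i}:0\le i<2^l\}$. Every member of $\Sigma_{l-1}$ is at least $4m_l$, and $\Sigma_l$ consists of $\Sigma_{l-1}$ and its image under $s\mapsto m_l^2/s$. Label $\Sigma_l$ by $l$ bits, appending 0 to the label of an old point and 1 to that of its image. Appending $j_0$ to the final label defines $z(j)$.

Define cones $\mathcal K_l$ of lists $(p;p_1,\dots,p_l)$ of vectors in $\mathbb R^3$. The cone $\mathcal K_0$ consists of the nonnegative multiples of $P(s_{j_0})$. A list is in $\mathcal K_l$ if there are vectors $p^\beta,p_i^\beta$ $(\beta=0,1;\ i<l)$ with

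$$\begin{gathered}
p=p^0+D_lp^1,\qquad p_i=p_i^0+D_lp_i^1,\qquad p_l=D_lp^1,\\
(p^0+p^1;\ p_1^0+p_1^1,\dots,p_{l-1}^0+p_{l-1}^1)\in\mathcal K_{l-1},\\
0\le p_i^\beta\le p^\beta,\qquad p^\beta\in\{(a,x,y)\ge0:\ 4m_la\le x,\ 4m_lx\le y\}.
\end{gathered} \tag{11}$$

This takes $O(\nu^2)$ constraints altogether. If $s\in\Sigma_l$ has label $g$, then $(P(s);g_1P(s),\dots,g_lP(s))\in\mathcal K_l$ by induction.

For $p=(a,x,y)$ and $\tau>0$, define

$$\sigma_\tau(p)=\tau a-\tfrac52x+y/\tau,\qquad \|p\|_\tau=\tau|a|+|x|+|y|/\tau.$$

We claim that for every list in $\mathcal K_l$, every $s\in\Sigma_l$ with label $g$, and $\tau\in\{2s,s/2\}$,

$$\|p-xP(s)\|_\tau\le3\sigma_\tau(p),\qquad \|p_i-g_ip\|_\tau\le3\sigma_\tau(p)\quad(i\le l). \tag{12}$$

For $l=0$ both sides vanish. For the induction write $m=m_l$, $D=D_l$, $\beta=g_l$. Applying $D$ to a vector has the same effect on $\sigma_\tau$ and $\|\cdot\|_\tau$ as replacing $\tau$ by $m^2/\tau$. Let $(\bar s,\bar\tau)$ be $(s,\tau)$ if $\beta=0$, and $(m^2/s,m^2/\tau)$ if $\beta=1$. Then $\bar s\in\Sigma_{l-1}$, $\bar\tau\in\{2\bar s,\bar s/2\}$, and $\bar\tau\ge2m$.

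Let $(\bar p;\bar p_i)$ be the list in the second line of (11), and put $q=p^{1-\beta}$, $q_i=p_i^{1-\beta}$. Then

$$p=D^\beta[\bar p+(D-I)q],\qquad p_i=D^\beta[\bar p_i+(D-I)q_i]\quad(i<l). \tag{13}$$

Write $q=(a',x',y')$ and $U=\bar\tau y'/m^2$. We have $\sigma_\tau(p)=\sigma_{\bar\tau}(\bar p)+\Delta$, where

$$\Delta=(y'-m^2a')\Big(\frac{\bar\tau}{m^2}-\frac1{\bar\tau}\Big)\ge\frac{15}{16}\cdot\frac34\,U\ge\frac23U$$

by the last line of (11). The same constraints give

$$\|Dq\|_{\bar\tau}+\|q\|_{\bar\tau}\le\big(1+\tfrac18+\tfrac1{64}\big)U+\big(\tfrac1{16}+\tfrac18+\tfrac14\big)U\le3\Delta. \tag{14}$$

The middle coordinates of $p$ and $\bar p$ agree, and $|q_i-g_iq|\le q$ coordinatewise. By (13) and (14), each old left side of (12) grows by at most $3\Delta$, while the right side grows by exactly $3\Delta$. The new left side $\|p_l-\beta p\|_\tau$ equals $\|Dq\|_{\bar\tau}\le3\Delta$, and $\sigma_{\bar\tau}(\bar p)\ge0$ by induction. This proves (12).

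*Adding the displacements.* Take $\mathcal K_{\nu-1}$ with $p=(1,x,y)$. Put $p_\nu=j_0p$, and write $p_i=(a_i,x_i,y_i)$. Attach a flow for $r$ with mass $x$, marginals $x_i$, and output $\alpha$. Attach a flow for $r'$ with mass $y$, marginals $y_i$, and output $\alpha'$. Map a solution to

$$(\hat x,\hat y)=(x+\delta\alpha,\ y+\delta\alpha').$$

Every $v_j$ of parity $j_0$ is in the image.

Consider any edge of the chain. Let $v_j$ be its end of parity $j_0$, with $s=s_j$ and $g=z(j)$, and let $s'\in\{4s,s/4\}$ belong to the other end. Put $\tau=\sqrt{ss'}$ and $\sigma=\sigma_\tau(p)\ge0$. Then

$$y-s^2-(s+s')(x-s)=\tau\sigma\ge s\sigma/2. \tag{15}$$

From (12),

$$|x-s|\le6\sigma,\quad |y-s^2|\le12s\sigma,\quad |x_i-g_ix|\le3\sigma,\quad |y_i-g_iy|\le6s\sigma.$$

Lemma 2 now gives $|\alpha-sr(g)|\le12d\sigma$ and $|\alpha'-s^2r'(g)|\le24ds\sigma$.

By (10), the slope of the edge is within $16\delta s$ of $s+s'$ and lies between $0$ and $6s$. The height of $(\hat x,\hat y)$ above the line of the edge therefore differs from the left side of (15) by at most

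$$16\delta s\cdot6\sigma+\delta\cdot24ds\sigma+6s\cdot\delta\cdot12d\sigma\le192\,d\delta s\sigma\le s\sigma/2.$$

So the whole image lies on or above every edge.

Finally impose the inequality of the chord. After its denominator is cleared, each of its terms is a known multiple of $1$, $\hat x$, or $\hat y$ times at most two values of $r,r'$ at fixed arguments. Multipliers supply these terms. The image now lies in the hull of (9) and contains all its vertices of parity $j_0$. The system is bounded, since $0\le x\le\hat x$, $0\le y\le\hat y$, and (7) and (11) bound the other variables in terms of $p$.

To join the two parities use Balas' construction:¹³ multiply the right sides of the two systems by nonnegative weights summing to one, and add their images. For nonempty bounded systems this gives exactly the convex hull of the union. ∎

¹³ E. Balas, *Discrete Appl. Math.* 89, 3 (1998).

### The Two Parts

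For each part $e=\pm1$ and each side $\theta=\pm1$, take copies $r_{e\theta},r'_{e\theta}$ of $r,r'$ with independent keys. Write $r_{e\theta j},r'_{e\theta j}$ for their values at $z(j)$. Obtain $x^*-2$ and $\pi^*$ as single values of two further independent copies of $r$, and $w^*$ from one further copy of $r'$. Let $b$ be a fair bit, and put

$$\ell(x)=\pi^*x+w^*,\qquad \eta=16^{-N}.$$

The bills of part $e$ are to be the convex hull of the *corners of level $j$*, for $0\le j<N$,

$$x_{e\theta j}=x^*+\theta s_j(1+\delta r_{e\theta j}),\qquad y_{e\theta j}=e\,\ell(x_{e\theta j})+s_j^2(1+\delta r'_{e\theta j}), \tag{16}$$

and the central corner $(x^*,\ e\,\ell(x^*)-\eta b)$.

This polygon has a bounded admissible description. Use Balas' construction to join a polygon of Lemma 3, the mirror image of another, and the points $(0,0)$ and $(0,-\eta)$, the last being struck out when $b=0$. Then send a point $(u,y)$ to the quantity $x=x^*+u$ and the cost $e\,\ell(x)+y$. Since $x\ge0$, multipliers supply $x^*$, $w^*$, and $\pi^*x$.

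The graph of $f_e-e\ell$ has slopes of absolute value between $0$ and $2s_{N-1}$ next to the center, with opposite signs on the two sides. By (10), the adjoining edges have absolute slopes above $4s_{N-1}$. So all the listed corners lie on the cost curve, and $f_e-e\ell$ has its unique minimum $-\eta b$ at $x^*$. The terms $e\ell$ cancel in the total cost. The optimal quantity is therefore $x^*$, and the optimal value is $-2\eta b$.

A nonzero linear form that gives the cost a weight $\le0$, as may occur in Phase I, is minimized at a corner of level 0. These corners are the end points given to the coordinator, so such questions would reveal nothing more.

### Counting the Cycles

*Proof of Theorem 1.* The replies depend only on the $O(N)$ corners, and they can be computed from these in time $N^{O(1)}$. So can the events in (a) and (b). Stop the coordinator when it reaches its bound on time or cycles. By Lemma 1 we may then, with negligible change in the probabilities, replace

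$$x^*-2,\quad \pi^*,\quad w^*,\quad r_{e\theta j},\quad r'_{e\theta j}$$

by independent uniform variables. Each ranges over a grid in an interval of length greater than $\frac14$. The mesh is $2^{-M'}$ for $w^*$ and the $r'$, and $2^{-M}$ for the others, where

$$M\ge2N,\qquad M'\ge M+2N. \tag{17}$$

Let $\Omega$ be the resulting uniform sample space, including $b$. Fix the coordinator's random choices.

Let $V_J$ be the list of all corners of levels at most $J$. Call a question to part $e$ in cycle $t$ *deep* if $f_e+\psi$ has a minimizer in the closed interval between the two corners of that part of level $t\nu^2$.

If the question is not deep, its reply is determined by $V_{t\nu^2}$. Indeed, this list determines $f_e$ outside the interval, and a local minimizer of a convex function is a global one. Consequently, as long as no deep question has been asked, the questions in cycle $t$ are functions of $V_J$, where $J=(t-1)\nu^2$. Extend these functions arbitrarily to all values of $V_J$.

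Fix one such function and one part $e_0$. For the resulting question $\psi$ put

$$\Gamma=\{(x,g):-g\in\partial\psi(x)\},\qquad \rho=6\cdot4^{-J-\nu^2}.$$

Let $E$ be the event that the question goes to $e_0$ and that $\Gamma$ meets the square

$$|x-x^*|\le\rho,\qquad |g-e_0\pi^*|\le\rho. \tag{18}$$

A deep question to $e_0$ implies $E$. At the minimizer concerned, some $g\in\partial f_{e_0}$ has $-g\in\partial\psi$, and (10) and (16) give (18).

To bound $\Pr(E)$, we move the optimum while keeping the visible corners fixed. For a multiple $\zeta\ge0$ of $4^{-N}$, make the following simultaneous substitutions, the last two for all $e,\theta$ and all $j\le J$:

$$\begin{gathered}
x^*\to x^*+\zeta,\qquad \pi^*\to\pi^*+e_0\zeta,\qquad w^*\to w^*-e_0\zeta x^*,\\
r_{e\theta j}\to r_{e\theta j}-\frac{\theta\zeta}{\delta s_j},\qquad
r'_{e\theta j}\to r'_{e\theta j}-\frac{ee_0\theta\zeta(1+\delta r_{e\theta j})}{\delta s_j}.
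\end{gathered} \tag{19}$$

The function $\ell(x)$ gains the term $e_0\zeta(x-x^*)$, and substitution in (16) shows that $V_J$ is unchanged. Hence so is $\Gamma$.

By (17), and because $1/\delta$ and $1/s_j$ are integers, (19) preserves the grids. It is triangular and therefore one-to-one. A variable shifted by an amount $a$ that does not depend on it leaves its range with probability at most $4|a|$. So (19) carries a point out of $\Omega$ with probability at most

$$20\zeta+\sum_{j\le J}\frac{48\zeta}{\delta s_j}\le\frac{84\cdot4^J\zeta}{\delta}. \tag{20}$$

Use the values $\zeta=3\rho i$ for $0\le i<2^{\nu^2}$. For each of them (20) is $O(2^{-\nu^2}/\delta)$, so the shifted point lies in $E$ with probability at least $\Pr(E)-O(2^{-\nu^2}/\delta)$.

On the other hand, (19) translates the square (18) by $(\zeta,\zeta)$. Of any two of these translates, one lies strictly above and to the right of the other. Since $\psi$ is convex, $\Gamma$ cannot meet both. Thus at most one of the shifts of a given sample point lies in $E$. Summing over the shifts gives

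$$\Pr(E)\le2^{-\nu^2}+O(2^{-\nu^2}/\delta). \tag{21}$$

There are $N^{O(1)}$ questions, and $1/\delta=\kappa^{O(1)}$, whereas $2^{-\nu^2}=N^{-\nu}$. When $T\nu^2<N$, the probability of any deep question in $T$ cycles is therefore negligible. In the absence of one, the coordinator's answer agrees with a function of $V_{N-1}$, which is independent of $b$. This proves (a).

For (b), treat the quantity named as a quota asked of one part in cycle $T+1$. If that question is not deep, the total cost is at least $s_{(T+1)\nu^2}^2-\eta b$. This exceeds the optimum by at least $16^{-(T+1)\nu^2}$. ∎

The construction also limits the equivalence of optimization and separation. Consider the polygon of points $(x-x',y+y')$, where $(x,y)$ and $(x',y')$ are bills of the two parts. Linear optimization over it takes at most one question to each part, and it contains $(0,-\eta)$ exactly when $b=1$. Under the hypothesis of the Corollary, therefore, no strongly polynomial algorithm decides membership from a linear optimization oracle, even for polygons known to be projections of systems of size $n$.

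## A CONVERSE

ONE MIGHT hope to remove Assumption III, particularly when the coefficients are private too. For efficiently generated programs, some cryptographic hypothesis is unavoidable.

We now allow any number of connecting rows. The coordinator knows $\bar b$, bounds on $n$ and $L$, and the method by which programs are drawn. It announces only linear forms, polynomially many per cycle. Each part replies with its lexicographically least optimal bill.

THEOREM 2: *Suppose that one-way functions do not exist. Let programs (1), (2), with nonempty bounded parts and at most $n=n(\kappa)$ variables and equations, be drawn by any algorithm running in time $\kappa^{O(1)}$. Then there is a polynomial-time coordinator that, for infinitely many $\kappa$, finds the optimal value or detects infeasibility within $O(n^3)$ cycles with probability at least $\frac9{10}$.*

Hence the conclusion of Theorem 1, with $N$ of the order of a sufficiently large power of $\kappa$, implies that one-way functions exist.

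We use three published facts.

1. For rational polytopes with a known bound on the length of their vertices, optimization and separation reduce to each other in deterministic polynomial time.² Thus there is a deterministic *reference procedure* that solves (1), (2) with $T_0=\kappa^{O(1)}$ successive questions. We pad it so that it asks exactly $T_0$, each addressed to both parts.
2. If one-way functions do not exist, every polynomial-time function $f$ of $\kappa^{O(1)}$ random bits $\omega$ admits the following. For each polynomial $q$ there is a polynomial-time sampler $B$ such that, for infinitely many $\kappa$, the pairs $(\omega,f(\omega))$ and $(B(f(\omega)),f(\omega))$ are within $1/q(\kappa)$ in total variation.¹⁴
3. Any $s$ polynomials of degree at most $D$ in $p$ real variables take at most $(O(sD))^p$ sign patterns.¹⁵

*Proof.* For fixed public data, arrange the possible sequences of replies to the reference procedure in a tree. Let the *rank* of a node be the greatest depth of a complete binary tree having a subdivision below that node.

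*Every rank is $O(n^3)$.* We adapt the zero-pattern argument of Rónyai, Babai, and Ganapathy.¹⁶ Take a binary tree of depth $h$ of this kind, and choose a program for each of its $2^h$ leaves. Write both parts together as $AZ=b$, $Z\ge0$, with independent rows, and write the pair of bills as $CZ$. The data $(A,b,C)$ comprise $p=O(n^2)$ numbers.

At each fork there are two replies. Let $S$ be the one that comes first by price and then lexicographically. For the programs on its branch, $S$ is the image of a basic feasible solution. For those on the other branch, $S$ is not attainable.

Sort the leaves into classes by the dimensions of $A$ and the set $\mathcal B$ of feasible bases. The latter is determined by the signs of the maximal minors of $(A\ b)$, so fact 3 gives $2^{O(n^3)}$ classes. Within a class, $S$ is the image of a basic feasible solution exactly when

$$P_S=\prod_{B\in\mathcal B}\big\|\det(A_B)S-C_B\operatorname{adj}(A_B)b\big\|_2^2 \tag{22}$$

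vanishes. This is a polynomial in the data of degree at most $D=2^{n+1}(n+1)$.

To each leaf in the class attach the product of the $P_S$ at those forks where its path takes the unattainable branch. This product is nonzero at its own program. It vanishes at every program of the class whose path leaves this one by an attainable branch. The table of evaluations is thus triangular with nonzero diagonal, so the products are linearly independent. A class therefore has at most $(hD+1)^p$ leaves. It follows that

$$2^h\le2^{O(n^3)}(hD+1)^{O(n^2)},$$

and hence that all ranks are at most some $h_0=O(n^3)$.

*The procedure.* Suppose first that exact conditional sampling is possible. The coordinator keeps an initial segment of the true sequence of replies and repeats these steps.

1. Draw a trial program, conditioned on having that initial segment.
2. Run the reference procedure on the trial program, and put all the resulting questions to the real parts in one cycle.
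3. If all replies agree, stop with the trial answer, which is correct. Otherwise keep the true replies through the first disagreement and discard the rest.

From the current node, follow children of greatest rank to a leaf. Two children of equal rank force a greater rank on their parent, so any departure from this path lowers the rank.

Given the retained history, the true and trial sequences are independent and identically distributed. With probability at least $\frac12$, therefore, the true sequence leaves the path no later than the trial sequence, where never leaving counts as latest. In that event the coordinator either stops or reaches a node of lower rank. The expected number of cycles is at most $2(h_0+1)$, and $40(h_0+1)$ cycles suffice with probability $\frac{19}{20}$.

Finally apply fact 2 to the function that draws a program and a uniform index $i<T_0$, and returns $i$, the public data, and the first $i$ replies. Take $q=20T_0$. The procedure samples at most once for each $i$, always from the true initial segment. Substituting the approximate sampler therefore changes its probability of success by at most the expected sum of the errors over all $i$, which is at most $T_0/q=\frac1{20}$. All other steps take polynomial time. ∎

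With exact sampling the proof needs no hypothesis. A coordinator of unlimited computing power thus solves the programs of Theorem 1 in a number of cycles polynomial in $n$ on average: the offers contain the necessary information, and under Assumption III no efficient coordinator can extract it. Whether arbitrary one-way functions suffice for Theorem 1 is left open.

¹⁴ R. Impagliazzo and M. Luby, "One-Way Functions Are Essential for Complexity Based Cryptography," FOCS 1989.
¹⁵ H. E. Warren, *Trans. Amer. Math. Soc.* 133, 167 (1968); R. Pollack and M.-F. Roy, *C. R. Acad. Sci. Paris* 316, 573 (1993).
¹⁶ L. Rónyai, L. Babai, and M. K. Ganapathy, *J. Amer. Math. Soc.* 14, 717 (2001). The use of the rank follows N. Littlestone, *Machine Learning* 2, 285 (1988).
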